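# On the Number of Numerators Needed for Robust Strictly Positive Real Synthesis of Interval Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hurwitz-stable interval polynomial family of high order need not have a common strictly positive real (SPR) numerator of the same degree. We ask how much of such a family one numerator can serve, and how many numerators are required. For every $n\ge21$ we construct a Hurwitz box of order $n$ in which each numerator serves at most a fraction $e^{-cn}$ of the volume, where $c>0$ is absolute. In the other direction, we attach to each Hurwitz polynomial an explicit numerator that serves every Hurwitz box centered at that polynomial once the widths are multiplied by $10^{-3}$. The factor is independent of the order, and the numerator is independent of the widths. Consequently, $e^{\Theta(n)}$ numerators are necessary and sufficient, in the worst case, to serve half the volume of a Hurwitz box. The same rate holds for serving the whole box, among boxes that remain Hurwitz under a fixed, sufficiently small dilation.

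## 1 Introduction

Convergence proofs in adaptive control and output-error identification often require a filter $b$ such that $b/a$ is strictly positive real (SPR), where the denominator $a$ is known only approximately [4]. We say that $b$ *serves* $a$ when this holds and the two degrees agree. Robust SPR synthesis asks for one numerator that serves every admissible denominator.

For a box of polynomials with independently varying coefficients, four vertices decide both Hurwitz stability [8] and the validity of a given numerator [1]. Stability guarantees a common rational filter if its degree is unrestricted [1], and for segments it guarantees a common numerator of equal degree [13]. Xu et al. [11] showed that the equal-degree statement fails for boxes in every order $n\ge10$, although it holds when all interior intervals are very wide. The exact order thresholds are now known: synthesis is guaranteed up to order nine for monic boxes and up to order eight in general [12]; see also [10].

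These results concern the existence of a single numerator. They leave open whether failure is a minor defect, to be repaired by a second numerator or by discarding a few members. We determine the extent of the failure as the order grows:

1. *Exponential obstruction for $n\ge21$ (Theorem 2.1).* Some Hurwitz boxes require at least $(4/3)^{\lfloor(n+1)/22\rfloor}$ numerators, each of which serves an exponentially small fraction of the volume. The proof places the order-ten certificate of [11] next to its reversal. The extra moment used in [11] for degree lifting forces the two copies to make incompatible demands on one coefficient ratio of the numerator.

2. *A numerator determined by the center, in every order (Theorem 2.2).* One explicit numerator serves the concentric $10^{-3}$-copy of every Hurwitz box with a given center. Subdivision then gives exponential upper bounds on the number of numerators (Corollary 2.3). These apply to most of the volume of an arbitrary Hurwitz box, and to the whole box under a fixed stability margin.

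The set served by a fixed numerator is the convex stability region used by Henrion, Šebek and Kučera [6], who call the numerator a central polynomial. Theorem 2.2 is thus also a rule for choosing that polynomial, with a guarantee that is uniform in the order. We know of no earlier guarantee of this kind. The closest construction is that of Bianchini, Tesi and Vicino [3], which covers an entire stable ellipsoid but uses a rational filter depending on the ellipsoid.

Section 2 fixes notation and states the results. Section 3 builds the exponential obstruction. Section 4 constructs the numerator and derives the covering bounds. Section 5 lists open questions.

## 2 Problem Formulation and Main Results

A *box* of order $n$ with center $a(s)=\sum_{j=0}^na_js^j$ and half-widths $0\le\delta_j<a_j$ is the set $\mathcal K=\mathcal K(1)$, where

$$
\mathcal K(\theta)=\Big\{\sum_{j=0}^nq_js^j:\ |q_j-a_j|\le\theta\delta_j,\ 0\le j\le n\Big\}.\tag{2.1}
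$$

It is *Hurwitz* if all roots of all its members lie in $\operatorname{Re}s<0$. A *numerator* is a real polynomial $b$ of exact degree $n$. It *serves* $q$ if $\operatorname{Re}[b(\mathrm i\omega)/q(\mathrm i\omega)]>0$ for every real $\omega$. The *relative volume* of a subset of $\mathcal K$ is its probability when the coefficients are independent and uniform on their intervals.

As in [11], put $t=\omega^2$ and write $q(\mathrm i\omega)=E_q(t)+\mathrm i\omega O_q(t)$. For Hurwitz $q$, the real part of $b(\mathrm i\omega)/q(\mathrm i\omega)$ has the sign of the pairing

$$
\mathcal P_{q,b}(t)=E_q(t)E_b(t)+tO_q(t)O_b(t).\tag{2.2}
$$

We denote by $R(q,t)$ the coefficient row of the linear form $b\mapsto\mathcal P_{q,b}(t)$.

Let $a$ be Hurwitz of degree $n\ge2$ with positive coefficients. By the Hermite–Biehler theorem [7], the zeros of $E_aO_a$ are simple and positive. We call them the *nodes* $t_1<\dots<t_{n-1}$. Those of odd index are the zeros of $E_a$, and those of even index are the zeros of $O_a$. Define

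$$
\rho_j=\sum_k\frac{4t_jt_k}{(t_j+t_k)^2},\qquad
v(t)=\min_j\frac{t+t_j}{2\rho_j\sqrt{t_j}}.\tag{2.3}
$$

The number $\rho_j$ is a smoothed count of the nodes comparable to $t_j$. Let $a_{[k]}(s)$ be the even part of $a(s)$ for odd $k$, and its odd part for even $k$. Then

$$
b^\circ(s)=\sum_{k=1}^{n-1}v(t_k)\,\frac{s\,a_{[k]}(s)}{s^2+t_k}\tag{2.4}
$$

is a polynomial of degree at most $n-1$.

**Theorem 2.1** (Exponential obstruction). *There are absolute constants $c,\eta_0>0$ such that, for every $n\ge21$, some box $\mathcal K$ of order $n$ with all widths positive has the following properties:*

(i) *$\mathcal K(1+\eta_0)$ is a Hurwitz box;*

(ii) *each numerator serves a subset of $\mathcal K$ of relative volume at most $e^{-cn}$;*

(iii) *at least $(4/3)^{\lfloor(n+1)/22\rfloor}$ numerators are needed to serve all of $\mathcal K$.*

**Theorem 2.2** (A numerator determined by the center). *Let $a$ be a Hurwitz polynomial of degree $n\ge1$ with positive coefficients. There is a numerator $b$, depending only on $a$, that serves every member of $\mathcal K(10^{-3})$ for every Hurwitz box $\mathcal K$ centered at $a$. For $n\ge2$ one may take $b=b^\circ+\varepsilon a$, with any $\varepsilon>0$ below a threshold depending only on $a$.*

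**Corollary 2.3** (Covering bounds). *Let $\mathcal K$ be a Hurwitz box of order $n\ge1$.*

(i) *At most $10^{5(n+1)}$ numerators suffice to serve $\mathcal K$ outside a set of relative volume at most $2^{-n-1}$.*

(ii) *If $\eta>0$ and $\mathcal K(1+\eta)$ is a Hurwitz box, then at most $\big(10^3\log_2(2+2/\eta)\big)^{n+1}$ numerators suffice to serve all of $\mathcal K$.*

Thus the worst-case number of numerators needed for half the volume is $e^{\Theta(n)}$. For each fixed $0<\eta\le\eta_0$, so is the worst-case number needed for the whole box under the hypothesis of (ii).

**Remark 2.4** (Scope of Theorem 2.2). The same numerator works for the $10^{-3}$-copy of any convex Hurwitz family of degree $n$ that is invariant under changing the sign of each deviation $q_j-a_j$. Such a family, for example a weighted $\ell_p$ ball, is a union of boxes centered at $a$.

Central symmetry alone would not suffice. Take $a=(s+1)(s^2+\epsilon s+1)$ and the two Hurwitz segments

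$$
(s+1+h)(s^2+\epsilon s+1),\qquad(s+1)(s^2+\epsilon s+1-h),\qquad|h|\le\tfrac12.
$$

For fixed $h\ne0$, the mean of these polynomials tends as $\epsilon\to0$ to $s^3+(1+h/2)s^2+(1-h/2)s+1$, which has roots in $\operatorname{Re}s>0$. A numerator serving both would force their mean to be Hurwitz.

The obvious choice $b=a$ also admits no uniform factor. For $a=1+\epsilon s+s^2$, the box $\{a+h:|h|\le1/2\}$ is Hurwitz, but $\mathcal P_{a+h,a}(1+h/2)\to-h^2/4$ as $\epsilon\to0$.

## 3 Exponential Obstructions for Orders $n\ge21$

We first extend the certificate of [11] to Laurent numerators. We then concatenate copies of the certified box and its reversal, and show that every adjacent pair imposes its own restriction.

### 3.1 The Seed and Laurent Numerators

The following result, verified in [11] by exact rational arithmetic, is the only computer-assisted input. It is not used in Section 4.

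**Proposition 3.1** ([11, Proposition 3.2]). *There are a monic Hurwitz box of order ten, four vertices $p_1,\dots,p_4$ of it, and twelve tests $(p_{i(m)},\tau_m)$ with $\tau_m>0$, such that the rows $R(p_{i(m)},\tau_m)$ have rank $11$ and, for some weights $\lambda_m>0$,*

$$
\sum_{m=1}^{12}\lambda_mR(p_{i(m)},\tau_m)=0,\qquad
\sum_{m=1}^{12}\lambda_mO_{p_{i(m)}}(\tau_m)>0.\tag{3.1}
$$

Enlarge this box slightly to a Hurwitz box $\mathcal S$ with all eleven widths positive. Fix $\eta_0\in(0,1]$ such that $\mathcal S(1+\eta_0)$ is still a Hurwitz box.

The weights in (3.1) are proportional to the signed maximal minors of a $12\times11$ matrix. Hence the conclusions of Proposition 3.1 persist, with new weights, under small changes of the $p_i$. Choose closed sub-boxes $\mathcal N_i\subset\mathcal S$ containing $p_i$, all of the same relative volume $\kappa\in(0,1)$, such that these conclusions hold whenever each $p_i$ is replaced by any $q_i\in\mathcal N_i$.

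**Lemma 3.2** (The top term is necessary). *Let $q_i\in\mathcal N_i$ for $1\le i\le4$. Suppose that $C(s)=\sum_{r=-1}^{11}C_rs^r$ is real and nonzero, that $C_{-1}\ge0$, and that $\operatorname{Re}[C(\mathrm i\omega)/q_i(\mathrm i\omega)]\ge0$ for all $i$ and all $\omega>0$. Then $C_{11}\ne0$.*

*Proof.* Suppose $C_{11}=0$. The term $C_{-1}/s$ contributes $-C_{-1}O_q(t)$ to the pairing with $q$. By (3.1), the weighted sum of the twelve nonnegative test pairings equals $-C_{-1}\sum_m\lambda_mO_{q_{i(m)}}(\tau_m)\le0$. Therefore $C_{-1}=0$ and all twelve pairings vanish. The rank condition gives $C=0$, a contradiction. ∎

### 3.2 Concatenation and Proof of Theorem 2.1

Write $q^\#(s)=s^{10}q(1/s)$; this reversal preserves Hurwitz boxes of order ten. Fix $n\ge21$ and put $k=\lfloor(n+1)/22\rfloor$. Divide the indices $0,\dots,n$ into $J$ consecutive blocks: first $2k$ blocks of length eleven, then blocks of length one. Let $e_j$ be the first index of block $j$.

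For $1\le h\le k$, assign the box $\mathcal S$ to block $2h-1$ and $\mathcal S^\#$ to block $2h$. Assign the interval of constants $[1,2]$ to each remaining block. For $L>1$, define $w_0=1$ and

$$
\frac{w_r}{w_{r+1}}=
\begin{cases}
L^{2j},&r\text{ and }r+1\text{ both lie in block }j,\\
L^{2j+1},&r\text{ is the last index of block }j.
\end{cases}
$$

Choose a polynomial $q^{(j)}$ in the box assigned to each block, and let $q$ have coefficients $q_r=w_rq^{(j)}_{r-e_j}$ for $r$ in block $j$. These polynomials $q$ form a box $\mathcal K_L$. By the choice of the weights,

$$
\frac{q(L^{2j}s)}{w_{e_j}(L^{2j}s)^{e_j}}=q^{(j)}(s)+O(L^{-1}),\tag{3.2}
$$

uniformly for $q\in\mathcal K_L(1+\eta_0)$ and for $s$ in compact subsets of $\mathbb C\setminus\{0\}$.

**Lemma 3.3** (Stability). *For large $L$, the box $\mathcal K_L(1+\eta_0)$ is Hurwitz.*

*Proof.* At the intermediate scale $L^{2j+1}$, $1\le j<J$, the analogue of (3.2) has a linear polynomial on the right. Its coefficients are the last coefficient of $q^{(j)}$ and the first of $q^{(j+1)}$, both positive. The $J$ block polynomials and these $J-1$ linear polynomials have $n$ roots in total, all in a fixed compact subset of the open left half-plane. Enclose that subset by a contour in the open left half-plane and apply Rouché's theorem at each scale. For large $L$ the rescaled contours have disjoint interiors, so they account for all $n$ roots of $q$. ∎

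Let $\mathcal C_{h,i}$ be the set of $q\in\mathcal K_L$ with $q^{(2h-1)}\in\mathcal N_i$ and $q^{(2h)}\in\mathcal N_i^\#$. All other blocks are unrestricted.

**Lemma 3.4** (One restriction per pair). *For large $L$, no numerator serves a member of each of the four sets $\mathcal C_{h,1},\dots,\mathcal C_{h,4}$, for any $h\le k$.*

*Proof.* Otherwise there are a fixed $h$, a sequence $L\to\infty$, and numerators $b=b_L$ that each serve four such members. If $b$ serves a Hurwitz polynomial $q$, the minimum principle gives $\operatorname{Re}(b/q)>0$ in the closed right half-plane. Thus $b$ is Hurwitz and has positive coefficients.

For $j\in\{2h-1,2h\}$, pass to a subsequence along which block $j$ of each of the four members converges and

$$
\frac{s^{-e_j}\,b(L^{2j}s)}{\max_r b_rL^{2jr}}\longrightarrow C^{(j)}(s).
$$

The limit is a nonzero Laurent polynomial with nonnegative coefficients. By (3.2), its quotient by each limiting block has nonnegative real part for $\operatorname{Re}s>0$, and hence also on the imaginary axis away from zero. A nonzero rational function with this property has at most a simple zero or pole at $0$ and at $\infty$. Therefore $C^{(j)}$ involves only the powers $s^{-1},\dots,s^{11}$.

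Put $e=e_{2h}=e_{2h-1}+11$. Lemma 3.2 gives $C^{(2h-1)}_{11}>0$, so

$$
b_{e-1}/b_e=O(L^{4h-2}).
$$

Applied to $s^{10}C^{(2h)}(1/s)$, the same lemma gives $C^{(2h)}_{-1}>0$, so

$$
b_e/b_{e-1}=O(L^{-4h}).
$$

Multiplying the two estimates gives $1=O(L^{-2})$, which is impossible. ∎

*Proof of Theorem 2.1.* Take $\mathcal K=\mathcal K_L$ with $L$ large. Lemma 3.3 gives (i). By Lemma 3.4, each numerator misses an entire set $\mathcal C_{h,i_h}$ for every $h\le k$. These $k$ sets have relative volume $\kappa^2$ and depend on disjoint groups of coefficients. The served set therefore has relative volume at most $(1-\kappa^2)^k$. Since $k\ge n/43$, this proves (ii).

For each word $(i_1,\dots,i_k)\in\{1,2,3,4\}^k$, choose a member of $\bigcap_h\mathcal C_{h,i_h}$. One numerator serves the members belonging to at most $3^k$ of the $4^k$ words, which proves (iii). ∎

## 4 All-Order Synthesis from the Center Alone

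Let $n\ge2$, and abbreviate $E=E_a$ and $O=O_a$. We compare two quantities with a common Wronskian expression: the pairing of $b^\circ$ with $a$, from below, and its variation over a Hurwitz box, from above. The second estimate uses the fact that the widths of the even and odd parts are polynomials in $t$ with nonnegative coefficients.

### 4.1 Concave Weights and the Pairing with the Center

Put

$$
W=EO'-E'O,\qquad\Omega(t)=\min\{tW,\ tW+EO\}.
$$

For a set $Z$ of nodes, define

$$
X_Z(t)=\sum_{z\in Z}\frac{v(z)}{v(t)}\,\frac t{t-z}.
$$

If $Z_E$ and $Z_O$ are the zero sets of $E$ and $O$, then (2.4) reads

$$
E_{b^\circ}=v\,O\,X_{Z_O},\qquad tO_{b^\circ}=-v\,E\,X_{Z_E}.\tag{4.1}
$$

Constant weights would make the pairing with $a$ a multiple of $tW$, the classical Wronskian of an interlacing pair. Concave weights preserve a lower bound of this type.

**Lemma 4.1** (Pairing with the center). *For all $t>0$, we have $\mathcal P_{a,b^\circ}(t)\ge v(t)\Omega(t)$.*

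*Proof.* By continuity, assume that $t$ is not a node. The function $v$ is positive, increasing and concave on $[0,\infty)$. Hence the numbers $m_k=t\,\dfrac{v(t)-v(t_k)}{t-t_k}$ satisfy

$$
v(t)\ge m_1\ge\dots\ge m_{n-1}\ge0.
$$

Since $\sum_k(-1)^k/(t-t_k)=O'/O-E'/E$, equation (4.1) gives

$$
\mathcal P_{a,b^\circ}=EO\sum_k(-1)^k\frac{t\,v(t_k)}{t-t_k}
=v\,tW+EO\sum_k(-1)^{k-1}m_k.
$$

The last sum lies in $[0,v(t)]$. Thus $\mathcal P_{a,b^\circ}/v$ is a convex combination of $tW$ and $tW+EO$. ∎

### 4.2 Foster Functions and Reduction to a Monomial Width

For a finite set $Z\subset(0,\infty)$, let $\mathcal F(Z)$ be the cone of functions

$$
f(t)=-c_0+c_\infty t+\sum_{z\in Z}\frac{c_zt}{z-t},\qquad c_0,c_\infty,c_z\ge0.\tag{4.2}
$$

In the variable $t$, Foster's reactance expansion [5] says that $-E_q/O_q$ and $tO_q/E_q$ have this form whenever $q$ is Hurwitz with positive coefficients. Introduce the linear expressions

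$$
\begin{aligned}
A[f]&=tf'=c_\infty t+\sum_z\frac{c_ztz}{(z-t)^2},\\
B[f]&=tf'-f=c_0+\sum_z\frac{c_zt^2}{(z-t)^2}.
\end{aligned}\tag{4.3}
$$

If $f$ has a pole, then $f'>0$, so its positive zeros and poles alternate.

**Proposition 4.2** (Width estimate). *Let $G$ be a nonconstant real polynomial with simple zeros forming a set $Z\subset(0,\infty)$. Let $f\in\mathcal F(Z)$ have a pole at every point of $Z$. Take the positive zeros and poles of $f$ as nodes, and define $v$ by (2.3). Suppose $g=\Delta/G$, where $\Delta$ is a polynomial with nonnegative coefficients, and $f\pm g\in\mathcal F(Z)$. Then, at every $t>0$ that is not a node,*

$$
|g\,X_Z|\le400\min\{A[f],B[f]\}.
$$

The proof occupies this subsection and the next. We may assume $\Delta\ne0$. Rescaling the variable and the pair $(f,g)$ reduces us to $t=1$ and $|g(1)|=1$.

The substitution $(f,g)\mapsto(-tf(1/t),-tg(1/t))$ preserves the hypotheses, with a sign absorbed in $G$. It inverts the nodes, replaces $v(t)$ by $tv(1/t)$, negates $X_Z(1)$, and exchanges $A[f](1)$ with $B[f](1)$. We may therefore also assume $f(1)<0$. It remains to prove

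$$
|X_Z(1)|\le400T,\qquad T:=f'(1)>0.\tag{4.4}
$$

Because $f\pm g\in\mathcal F(Z)$, the function $g$ has an expansion (4.2) with real coefficients, each bounded in absolute value by the corresponding coefficient of $f$.

**Lemma 4.3** (Monomial reduction). *For some integer $p\ge0$, the function $h(\zeta)=\zeta^pG(1)/G(\zeta)$ satisfies*

$$
\frac{h(\zeta)}{1-\zeta}=\frac1{1-\zeta}+S_+(\zeta)-S_-(\zeta),\tag{4.5}
$$

*where $S_\pm$ are nonnegative combinations of $1$ and the functions $1/(z-\zeta)$, $z\in Z$, and*

$$
|S_+(\zeta)|+|S_-(\zeta)|\le T\qquad(|\zeta|=1).\tag{4.6}
$$

*In particular, $|h'(1)|\le T$ and $|h(-1)|\ge1-2T$.*

*Proof.* For $\varphi(\zeta)=\gamma_0+\gamma_\infty\zeta+\sum_z\gamma_z/(z-\zeta)$, put

$$
\|\varphi\|=|\gamma_\infty|+\sum_z\frac{|\gamma_z|}{(z-1)^2}.
$$

Then $\|g\|\le\|f\|=T$. The function $g/g(1)$ is a convex combination of the functions $\zeta^pG(1)/G(\zeta)$ with $0\le p\le|Z|+1$. At a given pole, their residues all have the same sign, and only the last function has a linear term. Hence $\|g\|$ is the same convex combination of their seminorms, and one of them, $h$, has $\|h\|\le T$.

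In terms of the coefficients of $h$,

$$
\frac{h(\zeta)-1}{\zeta-1}=\gamma_\infty+\sum_z\frac{\gamma_z}{(z-1)(z-\zeta)}.
$$

Separating these terms by sign gives (4.5). The bound (4.6) follows from $|z-\zeta|\ge|z-1|$ on the unit circle. The last two assertions follow by evaluation at $\zeta=\pm1$. ∎

Pass to logarithmic frequency by writing $x_k=\frac12\log t_k$, and likewise $x_z=\frac12\log z$. Then

$$
\rho_j=\sum_k\operatorname{sech}^2(x_j-x_k),\qquad\operatorname{sech}^2x_k=\frac{4t_k}{(1+t_k)^2}.
$$

Set $\beta=\max_k\operatorname{sech}x_k\le1$.

**Lemma 4.4** (The nearest node). *We have $\beta^2\le8T$.*

*Proof.* Since $\prod_z|\tanh x_z|=|h(-1)|\ge1-2T$, every pole satisfies

$$
\operatorname{sech}^2x_z\le2(1-|\tanh x_z|)\le4T.
$$

Because $f(1)<0$ and $f'>0$, the nearest node to the left of $1$, if there is one, is a pole. The nearest node to the right, if there is one, is a zero $w$. Only $w$ remains to be considered.

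If some pole $z$ lies in $(w,2w]$, then $\operatorname{sech}^2x_w\le2\operatorname{sech}^2x_z\le8T$. Otherwise $0<(z-1)/(z-w)\le2$ for every pole, and

$$
-f(1)=f(w)-f(1)=(w-1)\Big(c_\infty+\sum_z\frac{c_zz}{(z-1)(z-w)}\Big)\le2(w-1)T.
$$

By (4.3), at $t=1$,

$$
1=|A[g]-B[g]|\le A[f]+B[f]=2T-f(1)\le2wT.
$$

Hence $\operatorname{sech}^2x_w\le4/w\le8T$. ∎

### 4.3 Node Density and Proof of the Width Estimate

The next lemma bounds the density of poles at every scale in terms of the single number $T$. This removes the dependence on the order. Its harmonic function is modeled on the comb mappings of Marchenko and Ostrovskii [9], although no result about those mappings is needed.

**Lemma 4.5** (Density bound). *There is a number $0\le U_0\le3.6\max\{\sqrt T,2T\}$ such that*

$$
\sum_{z\in Z}\operatorname{sech}^2(y-x_z)\le\tfrac32+U_0e^{|y|}\qquad(y\in\mathbb R).\tag{4.7}
$$

*Moreover,*

$$
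\Big|\sum_{z\in Z}\frac{2z}{1-z^2}\Big|\le9T.\tag{4.8}
$$

*Proof. Step 1: A nonnegative harmonic function.* On $D=\mathbb C\setminus[0,\infty)$, put

$$
M=\frac1{1-\zeta}+S_+,\qquad Q=\frac{S_-}M,\qquad u=\log\Big|\frac{1+\sqrt Q}{1-\sqrt Q}\Big|.
$$

If $S_-\equiv0$, then $u\equiv0$. Otherwise $\arg M\in(0,\pi)$ and $\arg S_-\in[0,\pi)$ in the upper half-plane, and both functions are positive on the negative axis. Thus $Q$ omits $(-\infty,0]$ on $D$, and its principal square root has positive real part. Also $Q\ne1$, since $M-S_-=h/(1-\zeta)$ has no zero in $D$. In both cases $u$ is harmonic, nonnegative and invariant under conjugation.

Put $\zeta=-s^2$. The representation of nonnegative harmonic functions on a half-plane [2, Chapter 7] gives

$$
u(-s^2)=\mu_\infty\operatorname{Re}s+\int_{\mathbb R}\frac{\operatorname{Re}s}{|s-\mathrm i\xi|^2}\,d\mu(\xi)\qquad(\operatorname{Re}s>0),
$$

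where $\mu_\infty\ge0$ and $\mu$ is an even nonnegative measure. Hence $U(y)=u(-e^{2y})$ is a nonnegative mixture of $e^y$, $e^{-y}$ and translates of $\operatorname{sech}y$. With $U_0=U(0)$, it follows that

$$
|U'|\le U,\qquad U''\le U,\qquad U(y)\le U_0e^{|y|}.\tag{4.9}
$$

*Step 2: The bound on $U_0$.* Choose $s$ with $|s|=1$ and $\operatorname{Re}s=\sigma:=\min\{1,1/(4T)\}$. The mean of $|s-\mathrm i\xi|^{-2}$ and $|s+\mathrm i\xi|^{-2}$ is at least $(1+\xi^2)^{-1}$, so $u(-s^2)\ge\sigma U_0$.

At $\zeta=-s^2$ we have $|1-\zeta|=2\sigma$, and (4.6) yields

$$
|Q|\le\frac{2\sigma|S_-|}{1-2\sigma|S_+|}\le2\sigma T\le\frac12.
$$

For $0\le r\le1/\sqrt2$, convexity gives $\log\frac{1+r}{1-r}\le2.5r$. Therefore

$$
U_0\le2.5\sqrt{2T/\sigma}\le3.6\max\{\sqrt T,2T\}.
$$

*Step 3: Differentiation along the negative axis.* Write $\tau=e^{2y}$. At $\zeta=-\tau$ we have $\cosh u=(M+S_-)/|M-S_-|$. Thus

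$$
\psi(y):=\log|h(-\tau)|=\log H(y)-\log\cosh U(y),
$$

where $H(y)=1+(1+\tau)(S_++S_-)(-\tau)$.

The function $H-1$ is a nonnegative combination of $1+\tau$ and the functions $(1+\tau)/(z+\tau)$. Each of these, as a function $\varphi$ of $y$, satisfies $(\log\varphi)''\ge-1$ and $|\varphi'(0)|\le\varphi(0)$. Sums of log-convex functions are log-convex, so $e^{y^2/2}H$ is log-convex. Together with (4.6), this gives

$$
(\log H)''\ge-1,\qquad|(\log H)'(0)|\le H(0)-1\le2T.
$$

The product formula for $h$, (4.9), and $\cosh U\ge\sqrt2\,U$ now imply

$$
\sum_z\operatorname{sech}^2(y-x_z)=-\psi''(y)
\le1+U''\tanh U+(U')^2\operatorname{sech}^2U\le\tfrac32+U.
$$

This proves (4.7). Similarly,

$$
2\Big|p-\sum_z\frac1{1+z}\Big|=|\psi'(0)|\le2T+\min\{U_0,U_0^2\}\le15T.
$$

Combining this with $|p-\sum_z1/(1-z)|=|h'(1)|\le T$ proves (4.8). ∎

*Proof of Proposition 4.2.* Since $v(t)$ increases and $v(t)/t$ decreases, the number $r_z=v(z)/v(1)$ lies between $1$ and $z$. Equivalently, $|r_z(1+z)-2z|\le r_z|1-z|$. Comparing $X_Z(1)=\sum_zr_z/(1-z)$ with (4.8) gives

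$$
|X_Z(1)|\le9T+\sum_z\frac{r_z}{1+z}.
$$

By (2.3), $v(t_k)\le\sqrt{t_k}/\rho_k$ and $1/v(1)=\max_j\rho_j\operatorname{sech}x_j$. Hence

$$
|X_Z(1)|\le9T+\frac12\Big(\max_j\rho_j\operatorname{sech}x_j\Big)\sum_k\frac{\operatorname{sech}x_k}{\rho_k}.\tag{4.10}
$$

We bound the two factors separately.

For fixed $j$, the sequence $\operatorname{sech}^2(x_j-x_k)$ is unimodal with values in $[0,1]$. Its alternating sum has absolute value at most one, because each superlevel set consists of consecutive indices. Since zeros and poles alternate, (4.7) gives $\rho_j\le4+2U_0e^{|x_j|}$. Thus

$$
\max_j\rho_j\operatorname{sech}x_j\le4(\beta+U_0).
$$

Next let $d=\min_k|x_k|$. Divide each half-line $\pm x\ge d$ into consecutive intervals of length $\log2$, numbered $m=0,1,\dots$. If an interval contains $N$ nodes, each of them has $\rho_k\ge N\operatorname{sech}^2(\log2)=16N/25$. On the $m$th interval, $\operatorname{sech}x\le\beta\operatorname{sech}(m\log2)$. Therefore

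$$
\sum_k\frac{\operatorname{sech}x_k}{\rho_k}\le2\cdot\frac{25}{16}\,\beta\Big(1+\sum_{m\ge1}2^{1-m}\Big)<10\beta.
$$

Finally, $\beta\le\min\{1,\sqrt{8T}\}$ implies $\beta U_0\le11T$. Substitution in (4.10) gives

$$
|X_Z(1)|\le9T+20(\beta^2+\beta U_0)\le389T,
$$

which proves (4.4). ∎

### 4.4 Proofs of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* For $n=1$, take $b=a$. Let $n\ge2$, and let $\mathcal K$ be any Hurwitz box centered at $a$. Put

$$
\Delta_e(t)=\sum_k\delta_{2k}t^k,\qquad\Delta_o(t)=\sum_k\delta_{2k+1}t^k.
$$

The four polynomials with parts $(E\pm\Delta_e,O)$ and $(E,O\pm\Delta_o)$ belong to $\mathcal K$. By Foster's expansion, Proposition 4.2 applies to both

$$
(f,g)=\Big(-\frac EO,\frac{\Delta_e}O\Big)\qquad\text{and}\qquad(f,g)=\Big(\frac{tO}E,\frac{t\Delta_o}E\Big),
$$

with the same nodes and the same $v$. For $n=2$ the first application is unnecessary, because $E_{b^\circ}=0$.

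Direct differentiation shows that $\min\{A[f],B[f]\}$ equals $\Omega/O^2$ in the first case and $t\Omega/E^2$ in the second. By (4.1) and continuity,

$$
\Delta_e|E_{b^\circ}|\le400\,v\Omega,\qquad\Delta_o|tO_{b^\circ}|\le400\,v\Omega\qquad(t>0).
$$

Every $q\in\mathcal K(10^{-3})$ satisfies $|E_q-E|\le10^{-3}\Delta_e$ and $|O_q-O|\le10^{-3}\Delta_o$. Lemma 4.1 therefore gives

$$
\mathcal P_{q,b^\circ}(t)\ge\tfrac15\,v(t)\Omega(t)\qquad(t>0).\tag{4.11}
$$

The right side depends only on $a$, and it is positive. Indeed, away from $Z_E$ this follows from (4.3) for $f=tO/E$. On $Z_E$, we have $\Omega=-tOE'\ne0$, and continuity determines the sign.

It remains to obtain exact degree $n$ and strict positivity at $t=0$, where $\mathcal P_{q,b^\circ}$ vanishes. All the polynomials $q$ under consideration lie in the compact set $|q_j-a_j|\le a_j/2$. On this set, the constant and leading coefficients of $\mathcal P_{q,a}$ are uniformly positive. Hence there is a compact interval $I\subset(0,\infty)$, depending only on $a$, such that $\mathcal P_{q,a}>0$ on $[0,\infty)\setminus I$. On $I$, the pairing $\mathcal P_{q,a}$ is uniformly bounded, while (4.11) has a positive lower bound. Thus $b^\circ+\varepsilon a$ serves every such $q$ for all sufficiently small $\varepsilon>0$, with a threshold depending only on $a$. ∎

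*Proof of Corollary 2.3.* Parametrize $\mathcal K$ by $q_j=a_j+y_j\delta_j$ with $y\in[-1,1]^{n+1}$. We use a Whitney-type subdivision in each coordinate. Say that $y_j$ has *level* $m\ge0$ if

$$
2^{-m-1}<1-|y_j|\le2^{-m}.
$$

Cut the positive and negative parts of each level into $500$ equal intervals each.

An interval of level $m$ has half-length $10^{-3}2^{-m-1}$, and its midpoint is at distance at least $2^{-m-1}$ from $\pm1$. A product of such intervals therefore stays in $\mathcal K$ when dilated by $10^3$ about its own center. By Theorem 2.2, each product cell is served by one numerator.

For (i), the levels $m_0,\dots,m_n$ of a uniform point are independent, and each equals $m$ with probability $2^{-m-1}$. Since $\mathbb E(3/2)^{m_j}=2$, Markov's inequality gives

$$
\Pr\Big(\sum_jm_j>4(n+1)\Big)\le\big(2\cdot(2/3)^4\big)^{n+1}<2^{-n-1}.
$$

The number of remaining cells is at most $1000^{n+1}\binom{5(n+1)}{n+1}\le32000^{n+1}<10^{5(n+1)}$.

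For (ii), subdivide $\mathcal K(1+\eta)$ instead. Members of $\mathcal K$ are then represented by points with $1-|y_j|\ge\eta/(1+\eta)$. At most $\log_2(2+2/\eta)$ levels occur in each coordinate, and each level has $1000$ intervals. ∎

## 5 Conclusion

In every order, a numerator computed from the center of a Hurwitz box serves a fixed fraction of each of its intervals simultaneously. Nevertheless, in the worst case the best numerator serves only a fraction $e^{-\Theta(n)}$ of the volume, and $e^{\Theta(n)}$ numerators are needed to serve half of it.

We have not optimized the constants, and the best factor in Theorem 2.2 and the exact exponential rates remain unknown. Our bound for serving the whole box depends on its stability margin. It is open whether $C^n$ numerators, with an absolute constant $C$, suffice for every Hurwitz box.
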